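# Random sampling of signals with bounded derivatives: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega=(0,1)^d$, and let $H_{\gamma,\Omega}$ consist of the continuous functions on $\overline\Omega$ with $\|Df\|_{L_\infty(\Omega)}\le\gamma\|f\|_{L_\infty(\Omega)}$. A theorem of Yang and Tao states that, with an explicit probability, independent uniform points satisfy two-sided $L_p$ sampling inequalities for all of $H_{\gamma,\Omega}$ at once, where $1\le p<\infty$.

We give a short proof of this theorem, with all of its constants, whenever $(p+1)\gamma\ge1$ or $d=1$. The proof places $|f|$ between two step functions and uses a binomial tail bound. It needs no covering number estimate. Some restriction is unavoidable: if $(p+1)\gamma<1$, the published statement is false in all sufficiently large dimensions, and in each dimension $d\ge2$ it is false for small $\gamma$.

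**MSC:** 94A20; 60E15; 41A17

**Keywords:** Random sampling; Sampling inequalities; Step functions; Nikol'skii inequality

## 1 Introduction

A digital device sees an analog signal only through its samples, so it matters whether the samples determine the size of the signal. The model result is the Shannon–Whittaker theorem, by which $\sum_{j\in\mathbb Z}|f(j)|^2=\|f\|_{L_2(\mathbb R)}^2$ for every $f\in L_2(\mathbb R)$ with spectrum in $[-\frac12,\frac12]$. For other function classes $V$ and other points $x_j$, one looks for positive constants $m_p$ and $M_p$ such that

$$m_p\|f\|_{L_p}^p\le\sum_j|f(x_j)|^p\le M_p\|f\|_{L_p}^p\qquad\forall f\in V.\tag{1.1}$$

Such inequalities are known in many settings. Aldroubi and Gröchenig [1] treated nonuniform points in shift-invariant spaces. Random points were studied by Bass and Gröchenig [2] for bandlimited functions, and by Führ and Xian [3] for finitely generated shift-invariant spaces. Dai, Kosov and Temlyakov [4] surveyed the theory for finite-dimensional spaces.

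Yang and Tao [5] considered, for $\Omega=(0,1)^d$ and $\gamma>0$, the class

$$H_{\gamma,\Omega}:=\bigl\{f\in C(\overline\Omega):\|Df\|_{L_\infty(\Omega)}\le\gamma\|f\|_{L_\infty(\Omega)}\bigr\},\tag{1.2}$$

where $|Df|$ is the sum of the absolute values of the first-order weak derivatives. Fix $1\le p<\infty$, put

$$a:=(p+1)\gamma,$$

and let $x_1,\dots,x_n$ be independent and uniformly distributed on $\Omega$. Their main theorem [5, Theorem 3.3] asserts that, for $0<\lambda<a^{-d}$,

$$n(1-a^d\lambda)\int_\Omega|f|^p\le\sum_{j=1}^n|f(x_j)|^p\le n(1+a^d\lambda)\int_\Omega|f|^p\qquad\forall f\in H_{\gamma,\Omega}\tag{1.3}$$

with probability at least

$$P:=1-2\exp\left(\ln2+\frac{4p}{\lambda}+\Bigl(\frac{8p\gamma}{\lambda}\Bigr)^d\ln3-\frac{3n\lambda^2}{24+4\lambda}\right).\tag{1.4}$$

Their argument is the only earlier one that we know for this statement. It bounds the covering number of the normalized class by counting quantized functions on a grid. It then applies Bernstein's inequality on a net, passes from the net to the whole class, and compares $L_\infty$ and $L_p$ norms by integrating a power of a cone function.

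Our aim is a simpler proof. We place $|f|$ between its cellwise infimum and supremum on a grid. The sampling error of a step function is linear in its values, so it is controlled by counting sample points in unions of cells. Function values are never quantized, and no net is built. The comparison of norms reduces to the volume of one cube. This proves (1.3) with probability at least $P$ whenever $a\ge1$ or $d=1$. That hypothesis is absent from [5], but we show that the unrestricted statement is false. In fact, for given $p$ and $\gamma$, it holds in every dimension if and only if $a\ge1$.

The ingredients are classical. The counting step, Lemma 3.2, is a form of the Bretagnolle–Huber–Carol inequality [6, Proposition A.6.6], and we include its proof. The closest earlier method is that of Xu and Mannor [7], who combined this inequality with a partition of the sample space to bound generalization errors. Enclosing a function between two simpler ones is the bracketing of empirical process theory [6], which was used for sampling discretization in [8]. Li, Sun and Xian [9] compared a signal with a step function in $L_p$ to obtain weighted random sampling inequalities. What is added here is the short route to the constants in (1.3) and (1.4), and the threshold $a=1$.

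Section 2 fixes notation and compares the two norms. Section 3 proves the sampling theorem and its version for noisy samples. Section 4 gives the counterexample and compares the arguments, and Sect. 5 concludes.

## 2 Preliminaries

For $x\in\mathbb R^d$, let $|x|$ be the maximum norm. We write $\|\cdot\|_p$ for the norm of $L_p(\Omega)$, and $\lceil t\rceil$ for the least integer not below $t$. Put

$$q:=1+\frac1p,\qquad S_n(g):=\frac1n\sum_{j=1}^ng(x_j).$$

Recall that $q^p$ increases to $e$ as $p\to\infty$.

For a positive integer $m$, the grid of mesh $1/m$ divides $\Omega$ into $m^d$ disjoint cubes, which we call *cells*. A *step function* is a real function that is constant on each cell.

Since $\Omega$ is convex, every $f\in H_{\gamma,\Omega}$ satisfies

$$|f(x)-f(y)|\le\gamma\|f\|_\infty|x-y|,\qquad x,y\in\overline\Omega.\tag{2.1}$$

As usual, this follows by integrating the gradient of a mollification of $f$ along a segment. It is the only property of the class that our proof uses.

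The next estimate is of Nikol'skii type. Its proof uses the standard device, also found in [5], of looking near a maximum point.

**Proposition 2.1** *If $a\ge1$, then $\|f\|_\infty^p\le q^pa^d\|f\|_p^p$ for every $f\in H_{\gamma,\Omega}$.*

*Proof* Choose a closed cube in $\overline\Omega$ of side $1/a$, with edges parallel to the axes, that contains a maximum point of $|f|$. On this cube, (2.1) gives $|f|\ge(1-\gamma/a)\|f\|_\infty=\|f\|_\infty/q$. The cube has volume $a^{-d}$, and the claim follows. □

## 3 Stability of random sampling

Throughout, $x_1,\dots,x_n$ are independent and uniformly distributed on $\Omega$. The only probabilistic result that we quote is Hoeffding's inequality. The main theorem needs it only for variables with values $0$ and $1$.

**Lemma 3.1** ([10, Theorem 2]) *If $\xi_1,\dots,\xi_n$ are independent random variables, each with values in an interval of length $L>0$, then for $t>0$,*

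$$\operatorname{Prob}\Bigl(\frac1n\sum_{j=1}^n(\xi_j-\mathbb E\xi_j)\ge t\Bigr)\le e^{-2nt^2/L^2}.$$

**Lemma 3.2** *Fix a positive integer $m$ and $\lambda>0$. With probability at least $1-2^{m^d}e^{-n\lambda^2/8}$, every step function $g$ satisfies*

$$\Bigl|S_n(g)-\int_\Omega g\Bigr|\le\frac\lambda4(\max g-\min g).\tag{3.1}$$

*Proof* The functional $\Delta(g):=S_n(g)-\int_\Omega g$ is linear and vanishes on constants. There are $2^{m^d}$ unions of cells. By Lemma 3.1 and the union bound, with the stated probability every such union $A$ satisfies $\Delta(\mathbf 1_A)\le\lambda/4$.

On this event, let $A$ be the union of the cells $Q$ with $\Delta(\mathbf 1_Q)>0$. If $g=\sum_Qc_Q\mathbf 1_Q$ with $0\le c_Q\le1$, then

$$\Delta(g)=\sum_Qc_Q\Delta(\mathbf 1_Q)\le\Delta(\mathbf 1_A)\le\frac\lambda4.$$

The same bound for $1-g$ gives $|\Delta(g)|\le\lambda/4$. Shifting and rescaling $g$ yields (3.1). □

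**Theorem 3.3** *Let $1\le p<\infty$, $\gamma>0$, $a=(p+1)\gamma$ and $0<\lambda<a^{-d}$. Assume that $a\ge1$ or $d=1$. Then the inequalities (1.3) hold simultaneously for all $f\in H_{\gamma,\Omega}$ with probability at least*

$$1-2^{m^d}e^{-n\lambda^2/8},\qquad\text{where }m:=\begin{cases}\lceil6p\gamma/\lambda\rceil&\text{if }a\ge1,\\ \lceil4p/\lambda\rceil&\text{if }a<1.\end{cases}\tag{3.2}$$

*This number is at least the probability $P$ in (1.4).*

*Proof* Put $\eta:=a^d\lambda<1$. We show that, on the event of Lemma 3.2, every nonzero $f\in H_{\gamma,\Omega}$ satisfies

$$\bigl|S_n(|f|^p)-\|f\|_p^p\bigr|\le\eta\|f\|_p^p,$$

which is (1.3).

*The case $a\ge1$.* Normalize so that $\|f\|_p=1$. By Proposition 2.1, $\|f\|_\infty^p\le q^pa^d$, and hence $\|f\|_\infty\le qa^d$. Let $u$ and $v$ be the step functions equal on each cell to the infimum and the supremum of $|f|$ there. By (2.1), both differ from $|f|$ by at most $\delta:=\gamma\|f\|_\infty/m$, and the choice of $m$ gives

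$$p\delta\le\frac{q\eta}{6}\le\frac13.$$

By convexity, $e^s\le1+\frac65s$ on $[0,\frac13]$, since $e<(7/5)^3$. The triangle inequality in $L_p$ therefore gives

$$\int_\Omega u^p\ge(1-\delta)^p\ge1-p\delta\ge1-\frac{q\eta}5,\qquad\int_\Omega v^p\le(1+\delta)^p\le e^{p\delta}\le1+\frac{q\eta}5.$$

The step functions $u^p$ and $v^p$ take values in $[0,q^pa^d]$. By (3.1), their sample means are within $q^p\eta/4$ of their integrals. Since $u^p\le|f|^p\le v^p$, we obtain

$$\bigl|S_n(|f|^p)-1\bigr|\le\Bigl(\frac q5+\frac{q^p}4\Bigr)\eta\le\eta.$$

In the last step, the bracket is at most $\frac25+\frac9{16}<1$ for $p\le2$, and at most $\frac3{10}+\frac e4<1$ for $p\ge2$.

*The case $a<1$, $d=1$.* Normalize so that $\|f\|_\infty=1$. As $f\in H_{1/(p+1),\Omega}$, Proposition 2.1 gives $\|f\|_p^p\ge q^{-p}>\frac14$. By (2.1), $|f|^p$ is Lipschitz with constant $p\gamma$. Let $g$ be the step function formed by its cell averages. Then $\int_\Omega g=\|f\|_p^p$, $\bigl|g-|f|^p\bigr|\le p\gamma/m$ and $\max g-\min g\le p\gamma$. By (3.1),

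$$\bigl|S_n(|f|^p)-\|f\|_p^p\bigr|\le\frac{p\gamma}m+\frac{p\gamma\lambda}4\le\frac{a\lambda}4\le\eta\|f\|_p^p.$$

*Comparison with $P$.* If $a\ge1$, then $\lambda<1\le a\le2p\gamma$, so $m\le6p\gamma/\lambda+1\le8p\gamma/\lambda$. If $a<1$ and $d=1$, then $m\ln2\le\ln2+4p/\lambda$. In both cases $m^d\ln2$ is at most the sum of the three positive terms in the exponent of (1.4). Finally, $\lambda^2/8\ge3\lambda^2/(24+4\lambda)$. □

For $d\ge2$ and $a<1$, the inclusion $H_{\gamma,\Omega}\subset H_{1/(p+1),\Omega}$ shows that the theorem still applies to $H_{\gamma,\Omega}$, once $\gamma$ is replaced by $1/(p+1)$ in the constants and in the range of $\lambda$. Thus random sampling is stable, with probability tending to one as $n\to\infty$, for every $\gamma>0$ and every $d$.

The passage to noisy samples follows [5, Corollary 3.4]. We make explicit the independence of the noise from the points, and the signals to which the noise conditions apply.

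**Corollary 3.4** *Assume the hypotheses of Theorem 3.3, and let $b,M,\rho>0$. Let $\epsilon_1,\dots,\epsilon_n$ be independent of one another and of the points, with $\mathbb E|\epsilon_j|^p=\sigma^p$ and $\bigl||\epsilon_j|^p-\sigma^p\bigr|\le b$ almost surely. Then, with probability at least $(1-e^{-n\lambda^2/(2M^2)})P$,*

$$n\bigl(2^{1-p}(1-a^d\lambda)-\rho-\lambda\bigr)\|f\|_p^p\le\sum_{j=1}^n|f(x_j)+\epsilon_j|^p\le2^{p-1}n\bigl(1+a^d\lambda+\rho+\lambda\bigr)\|f\|_p^p$$

*for all $f\in H_{\gamma,\Omega}$ such that $\sigma^p\le\rho\|f\|_p^p$ and $b\le M\|f\|_p^p$.*

*Proof* By Lemma 3.1, with probability at least $1-e^{-n\lambda^2/(2M^2)}$,

$$\frac1n\sum_{j=1}^n|\epsilon_j|^p\le\sigma^p+\frac{\lambda b}M.$$

The right side is at most $(\rho+\lambda)\|f\|_p^p$ for the functions considered, and this event is independent of the points. Convexity gives

$$2^{1-p}|f(x_j)|^p-|\epsilon_j|^p\le|f(x_j)+\epsilon_j|^p\le2^{p-1}\bigl(|f(x_j)|^p+|\epsilon_j|^p\bigr).$$

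Sum over $j$ and apply Theorem 3.3. □

## 4 A counterexample and discussion

### 4.1 Signals with small derivatives

The following example shows that the hypothesis of Theorem 3.3 cannot be dropped. It plays no part in the proof above.

**Proposition 4.1** *Let $d\ge2$, $a^{d-1}\le1/(200np)$ and $\lambda=8p$. Then $0<\lambda<a^{-d}$ and $P>\frac12$, but (1.3) holds with probability less than $\frac12$.*

*Proof* The assumptions give $a<1$, $\gamma<\frac12$ and $a^{-d}\ge200p>\lambda$. As $\lambda\ge8$, we have $3n\lambda^2/(24+4\lambda)\ge24/7$. Hence

$$P\ge1-4\exp\Bigl(\frac12+\frac{\ln3}4-\frac{24}7\Bigr)>\frac12.$$

Let $f(x)=\exp(\gamma x^{(1)})$, where $x^{(1)}$ is the first coordinate of $x$. Then $f\in H_{\gamma,\Omega}$ and $\|f\|_p^p\le e^{p\gamma}<e$. Each $|f(x_j)|^p$ has density $1/(p\gamma y)\le2/a$ on $1<y<e^{p\gamma}$. By independence, the density of $\sum_j|f(x_j)|^p$ is also bounded by $2/a$.

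Now (1.3) confines this sum to a fixed interval of length at most $2ena^d\lambda$. It therefore holds with probability at most

$$4en\lambda a^{d-1}\le\frac{32e}{200}<\frac12.\qquad\square$$

For fixed $d\ge2$, $p$ and $n$, the proposition applies to all sufficiently small $\gamma$. For fixed $p$, $\gamma$ and $n$ with $a<1$, it applies to all sufficiently large $d$. Together with Theorem 3.3, this shows that the statement in [5] holds in every dimension exactly when $(p+1)\gamma\ge1$.

### 4.2 Comparison with earlier arguments

The error in [5] comes from the cone estimate $\|f\|_\infty^p\le a^d\|f\|_p^p$, which is used there for all $\gamma>0$. Constant functions violate it when $a<1$. In dimension one, $f(x)=1-\gamma x$ violates it for every $\gamma<1$, because $a\|f\|_p^p=1-(1-\gamma)^{p+1}$. Theorem 3.3 thus includes parameters for which the original argument breaks down.

The argument of Xu and Mannor [7], applied to $|f|^p$, bounds the sampling error by $(p\gamma/m+\lambda/2)\|f\|_\infty^p$ with the probability of Lemma 3.2. This leads to (1.3) where the cone estimate is available. It is too weak to be combined with Proposition 2.1, which loses the factor $q^p\ge2$. We absorb that factor by using the range of $g$ in (3.1), and by comparing $u$ and $v$ with $|f|$ in $L_p$ before taking powers. This is why one cube can replace the cone integral, and why the proof reaches the threshold $a=1$.

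## 5 Conclusion and future work

For $(p+1)\gamma\ge1$ or $d=1$, the sampling theorem of Yang and Tao follows, with its original constants, from a bound on one cube, a count of sample points in unions of cells, and a comparison with step functions. No weaker condition on $p$ and $\gamma$ makes those constants valid in every dimension.

For a fixed $d\ge2$, our results do not determine exactly which values $(p+1)\gamma<1$ still admit the original constants. It would be of interest to describe that set.
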